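# Minimax Estimation of a Sparse Spatial Weights Matrix with Nonparametric Spill-Overs

Claude

*Autonomous unpublished manuscript*

**Abstract:** Methods that estimate a large spatial network from panel data usually take the spill-overs to be linear. This article treats both the network and the spill-over functions as unknown, and allows feedback and arbitrary cross-sectional dependence in the errors. Each unit has a bounded number of incoming and outgoing links, and the maximal weights in each row sum to less than one. The spill-over functions are sums of terms in at most $d$ outcomes, and the weights have $m>1+d/2$ derivatives. Errors and regressors are sub-exponential and independent of each other. The regressors have full support, and either have a known joint density or are independent across units with unknown smooth densities. With $n$ units and $T$ periods, the minimax error for the weights, uniformly over links and over bounded outcomes, is of order $(\log(nT)/T)^{m/(2m+d+2)}$. This is the rate of ordinary regression without endogeneity. In particular, of order $\log n$ periods suffice to recover a network whose links have a given strength. If the errors are only mean-independent of the regressors, no estimator converges faster than a power of $1/\log T$.

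**Keywords:** unknown W; nonparametric simultaneous equations; endogeneity; minimax rate

**JEL classifications:** C14; C31; C33

## 1. Introduction

This article determines how long a panel must be to recover a sparse spatial network when the form of the spill-overs is also unknown. Ahrens and Bhattacharjee [1] set out to estimate the spatial weights matrix without prior information on who interacts with whom. They rely on sparsity, a bound on the row sums and an exogenous regressor for each unit. Their two-step Lasso is built for a linear model, and they remark that the framework can be extended to nonparametric processes. The extension matters, because linearity is itself a strong restriction on behaviour [2]. A unit may imitate its neighbour in a boom and offset it in a slump, and a linear method can miss such a link however long the panel.

Later work on unknown networks has kept the outcome equation linear. This includes the penalized estimator of Lam and Souza [3], the identification theory of de Paula *et al.* [4], the regularized GMM of Chernozhukov *et al.* [5] and the instrumental variables screening of Juodis *et al.* [6]. Pinkse *et al.* [7] and Gupta *et al.* [8] estimate nonparametric weights, but these are functions of observed distances and the spatial lag remains linear.

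A second literature studies nonparametric simultaneous systems with a fixed number of equations. Matzkin [9] and Berry and Haile [10] establish identification when each equation has an exclusive regressor. The estimators of Matzkin [11] are functionals of an estimate of the joint density of the observables. Here that density has $2n$ arguments, so this route is closed when $n$ exceeds $T$.

We consider the model

$$y_{it}=F_i(y_t)+\beta_ix_{it}+e_{it},\qquad t=1,\dots,T;\ i=1,\dots,n \tag{1.1}$$

where $y_t=(y_{1t},\dots,y_{nt})'$, and the functions $F_i$ and coefficients $\beta_i$ are unknown. The spatial weights matrix is the Jacobian $W(y)=((w_{ij}(y)))$, with $w_{ij}=\partial F_i/\partial y_j$. It is constant in the linear model. If $w_{ij}\not\equiv0$, we say that there is a link from $j$ to $i$, that $j$ is a *neighbour* of $i$, and that $i$ is a *follower* of $j$.

Our main result is that the minimax rate for $W(\cdot)$, uniformly over entries and over a bounded range of outcomes, is

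$$\delta_{n,T}=\left(\frac{\log(nT)}{T}\right)^{m/(2m+d+2)} \tag{1.2}$$

Here $d$ is the order of interaction among neighbours, so that $d=1$ for additive spill-overs, and $m>1+d/2$ is the smoothness of the weights. We require bounded degrees, a row-sum condition, sub-exponential tails and errors that are independent of the regressors. The regressors must have full support and a density that is either known or a product of smooth marginals. The dependence of the errors across units is unrestricted. We impose no restricted eigenvalue, reduced-form sparsity or completeness condition.

Expression (1.2) is the rate of Stone [12] for the first derivative of a $d$-variate regression function, with $\log(nT)$ in place of $\log T$. Thus feedback, confounding and ignorance of the network affect only the constant. We are not aware of an earlier consistency result for (1.1) with cross-sectionally dependent errors and $n\gg T$.

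There are two obstacles. First, replacing functions of the neighbours' outcomes by their predictions leads to an ill-posed inverse problem [13,14]. Section 4.2 shows that this gives at best a logarithmic rate, even with an exact first step. Independence of the instruments carries more information than mean independence [15,16], and we need to use it. Second, feedback ties each equation to all the others, while the joint law of $n$ errors cannot be estimated from a short panel.

We estimate $W$ one column at a time. The key observation is that, after reweighting the regressors of unit $j$ and its few followers, $y_j$ is independent of *all* the errors given the other outcomes. Its conditional density is then proportional to $\det(I-W(y))$. The required control function has $n-1$ arguments and we never estimate it. Instead, the row-sum condition shows that the logarithmic derivative of the determinant is close to the convex hull of a dictionary whose log-size grows only like $\log n$. It then suffices to make the residuals nearly orthogonal to that dictionary.

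Several ingredients are borrowed. The change of variables, and integration over instruments with large support, are used in [9,10]. Inverse-density weighting follows Lewbel [17]. That orthogonality to a class of functions can replace estimation of a propensity score is an idea of Kim *et al.* [18]. We enforce the orthogonality by defensive forecasting [19] with exponential weights [20]. The use of Fourier atoms goes back to Barron [21].

Section 2 constructs the estimator of one column. Section 3 assembles the matrix and recovers the network. Section 4 gives the lower bounds, and Section 5 concludes. Proofs are in the Appendix.

**Notation.** For a vector, $\|\cdot\|_\infty$ is the largest absolute entry. For a matrix it is the largest absolute row sum. The subvector of $y$ on a set $S$ is $y_S$, the complement of $S$ is $S^c$, and $y_{-j}$ omits entry $j$. We write $\partial_j=\partial/\partial y_j$, $B=\operatorname{diag}(\beta_i)$ and $G=(I-W)^{-1}$. For a scalar or vector function, $\|f\|_L=\sup_{y\in[-L,L]^n}\|f(y)\|_\infty$. Throughout, $n\ge2$ and $T\ge2$.

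## 2. Column-Wise Estimator

We fix integers $1\le d\le s$ and $m>1+d/2$, numbers $\rho\in(0,1)$, $H\ge2$ and $L\ge1$, and a positive function $\kappa$. These *model constants* are known and do not depend on $n$ or $T$.

**Assumption 2.1.** *For every $i$:*

*(a) $F_i(0)=0$, $w_{ii}\equiv0$, $H^{-1}\le|\beta_i|\le H$, and $i$ has at most $s$ neighbours.*

*(b) $F_i$ is a sum of $C^{m+1}$ functions of at most $d$ coordinates each. The partial derivatives of $F_i$ of orders $1,\dots,m+1$ are bounded by $H$.*

*(c) $\sum_j\sup_y|w_{ij}(y)|\le\rho$.*

Part (c) is the nonlinear counterpart of Assumption 3.3 (c) in [1]. It makes $F=(F_1,\dots,F_n)'$ a contraction in $\|\cdot\|_\infty$, so (1.1) has a unique solution.

Let $\mathrm E_{t-1}$ denote expectation given all regressors and errors before period $t$.

**Assumption 2.2.** *Given the past, the vectors $x_t$ and $e_t$ are independent, and $x_t$ has a fixed density $p$. For all $i$ and $t$, $\mathrm E\exp(|x_{it}|/H)\le2$ and $\mathrm E_{t-1}\exp(|e_{it}|/H)\le2$.*

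The errors need not be centred or have a density. They may contain common shocks, bounded unit effects and bounded functions of past outcomes, and their law may change over time.

**Assumption 2.3.** *One of the following holds, and we know which.*

*(a) The density $p$ is known, continuous and positive. For every integer $M\ge1$ and every $S$ with $|S|\le M$, the event $\{\inf_{\|x_S\|_\infty\le M}p(x_S\mid x_{S^c})\ge\kappa(M)\}$ has probability at least $1/2$.*

*(b) The density $p=\prod_ip_i$ is unknown. The derivatives of each $p_i$ of orders $0,\dots,m+1$ are bounded by $H$, and $p_i\ge\kappa(M)$ on $[-M,M]$ for every integer $M\ge1$.*

Case (a) covers any known centred Gaussian law with bounded variances and smallest eigenvalue bounded away from zero. Spatial correlation and common factors in the regressors are therefore allowed in that case.

In this section we fix a unit $j$ with at most $s$ followers. Other units may have any number. Solving (1.1) for the regressors gives

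$$x=B^{-1}\big(y-F(y)-e\big) \tag{2.1}$$

Our target is the derivative $a(y)$ of (2.1) with respect to $y_j$. Its entries are $a_j=1/\beta_j$ and $a_i=-w_{ij}/\beta_i$ for $i\ne j$.

For a map $f:\mathbb R^n\to\mathbb R^n$, let $S(f)$ consist of $j$, the indices $i$ with $f_i\not\equiv0$, and the coordinates on which $f$ depends. Let $\mathcal A$ be the class of $C^m$ maps $f$ with the following properties:

- $|S(f)|\le s^2+1$;
- all derivatives of orders $0,\dots,m$ are bounded by $H^2$;
- each $f_i$ is a sum of continuous functions of $y_j$ and at most $d-1$ other coordinates.

Then $a\in\mathcal A$. Put $\bar s=3(s^2+1)$. The estimator has two tuning constants, a small $\eta>0$ and a large $C_*$.

### 2.1. Reweighting Step

Let $M=\lceil\max(\bar s,3/\eta)\rceil$. For each $S$ with $|S|\le\bar s$ we define a weight $q_S$ and a set $U_S$ of values of $x_{S^c}$.

Under Assumption 2.3 (a), $U_S$ is the event stated there and $q_S=\mathbf 1\{x_{S^c}\in U_S\}/p(x_S\mid x_{S^c})$. Under (b), $U_S$ is the whole space and $q_S=\prod_{l\in S}1/\max\{\hat p_l(x_l),\kappa(M)\}$. Here $\hat p_l$ is a kernel density estimate from the first $\lfloor T/2\rfloor$ periods. It uses a compactly supported Lipschitz kernel whose moments of orders $1,\dots,m$ vanish, with bandwidth $(\log(nT)/T)^{1/(2m+3)}$.

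In both cases, on $\{\|x_S\|_\infty\le M\}$ the weight is bounded and

$$q_S(x)\,p(x_S\mid x_{S^c})=(1+\epsilon(x))\,\mathbf 1\{x_{S^c}\in U_S\} \tag{2.2}$$

where $\epsilon=0$ in case (a) and $\epsilon$ is an estimation error in case (b).

Fix a period and condition on the past. Let $P_S$ be the law of $(x_{S^c},e)$ restricted to $\{x_{S^c}\in U_S\}$, so its mass lies in $[1/2,1]$. The weights produce the measure

$$Q(dx,de)=dx_S\,P_S(dx_{S^c},de)$$

**Lemma 1.** *Suppose Assumptions 2.1–2.3 hold. Let $S$ contain $j$ and its followers, with $|S|\le\bar s$.*

*(a) In the coordinates $(y,e)$, $Q=D(y)\,dy_j\,Q'(dy_{-j},de)$ for a $\sigma$-finite measure $Q'$, where $D(y)=\det(I-W(y))>0$.*

*(b) In the coordinates $(y_S,x_{S^c},e)$, $Q=J\,dy_S\,P_S(dx_{S^c},de)$, where $c\le J\le C$ and $J$ is $C$-Lipschitz in $y_S$. For each fixed $y_S\in[-L,L]^S$, each unit $l$ and each $R>0$,*

$$P_S(|y_l|+|x_l|>R)\le Ce^{-cR}$$

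*The positive constants $c$ and $C$ depend only on $(s,\rho,H,L)$.*

Part (a) says that, under $Q$, the outcome $y_j$ is exogenous once we control for $y_{-j}$. Only a bounded number of regressors has been reweighted, so the cost in variance does not grow with $n$.

### 2.2. Balancing Step

Fix a smooth probability density $K\le1$ supported in $[-1,1]$, and a bandwidth $b\le\eta$. A *window* on a set $S\ni j$ is a function

$$g(y)=\prod_{k\in V}K\Big(\frac{y_k-v_k}{b}\Big)\prod_{k\in S\setminus V}K\Big(\frac{y_k}{\eta}\Big)$$

where $j\in V\subseteq S$, $|V|\le d$ and $v_k\in b\mathbb Z\cap[-L+b,L-b]$. We write

$$\nu=\int g\,dy_S=b^{|V|}\eta^{|S\setminus V|},\qquad \langle f\rangle_g=\nu^{-1}\int gf\,dy_S$$

Feedback enters through the score $\sigma=\partial_j\log D=-\operatorname{tr}(G\,\partial_jW)$ and its local average

$$\bar\sigma(y_{-j})=\frac{\int K((y_j-v_j)/b)\,\sigma D\,dy_j}{\int K((y_j-v_j)/b)\,D\,dy_j} \tag{2.3}$$

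The function $\bar\sigma$ is unknown and may depend on every unit in the network. The next lemma shows that its statistical complexity is nevertheless logarithmic in $n$.

**Lemma 2.** *Suppose Assumptions 2.1–2.3 hold and $j$ has at most $s$ followers. For all sufficiently small $b$ there is a finite set $\mathcal D=-\mathcal D$ of functions of $y_{-j}$, bounded by one, with*

$$\log|\mathcal D|\le Cb^{-2}\log n$$

*This set depends only on $n$, $j$, $b$ and the model constants. For every $F$ and $v_j$ there is a function $\sigma^\dagger=\sum_{\phi\in\mathcal D}\alpha_\phi\phi$ such that*

$$\sum_\phi|\alpha_\phi|\le C,\qquad \int g\,|\bar\sigma-\sigma^\dagger|\,dQ\le C\nu b^{m+1}$$

*for every $S$ and $Q$ as in Lemma 1 and every window $g$ on $S$ with this $v_j$. The constant $C$ and the bound on $b$ depend only on $(s,d,m,\rho,H,L)$.*

Suppose we have a pilot estimate $\tilde a\in\mathcal A$ and a block of $N$ new consecutive periods. Take a set $S\supseteq S(\tilde a)$ with $|S|\le\bar s$, a window $g$ on $S$ and a unit $i\in S$. Fix a smooth $\chi_0:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and zero outside $(-2,2)$. Define

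$$u_t=x_{S,t}-\int_{v_j}^{y_{jt}}\tilde a_S(\zeta,y_{-j,t})\,d\zeta,\qquad \chi(u)=\prod_{l\in S}\chi_0(\eta u_l),\qquad \omega_t=q_S(x_t)\chi(u_t)g(y_t)$$

We construct controls $c_t$ by passing through the block in time order. Let $\lambda=(\log|\mathcal D|/(N\nu))^{1/2}$ and $z_t=\omega_t(u_{it}-c_t)$. In period $t$, let $\phi_t$ be the average of the functions $\phi\in\mathcal D$ with weights proportional to

$$\exp\Big(\lambda\sum_{t'<t}z_{t'}\,\phi(y_{-j,t'})\Big)$$

where the sum runs over the earlier periods of the block. Set $c_t=(2/\eta)\operatorname{sign}\phi_t(y_{-j,t})$. Given the past, $c_t$ is a function of $y_{-j,t}$ alone. Our estimate of $\langle a_i-\tilde a_i\rangle_g$ is

$$\hat\theta(S,g,i)=-\frac{\sum_tq_S(x_t)\,\chi(u_t)\,\partial_jg(y_t)\,(u_{it}-c_t)}{\sum_t\omega_t} \tag{2.4}$$

It is set to zero if the denominator vanishes.

### 2.3. Updating Step

The estimate (2.4) is reliable when $S$ contains the unknown set $S(a)$. We therefore test each candidate $f\in\mathcal A$ only on those sets that would be reliable if $f$ were true:

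$$\operatorname{dis}(f)=\max_{\substack{S\supseteq S(f)\cup S(\tilde a)\\|S|\le\bar s}}\ \max_{g,\ i\in S}\big|\hat\theta(S,g,i)-\langle f_i-\tilde a_i\rangle_g\big|$$

The updated estimate $a^+$ minimizes $\operatorname{dis}$ over $\mathcal A$ to within $b^m$. It can be chosen measurably, by searching a countable subset of $\mathcal A$ that is dense in $\|\cdot\|_L$ for each value of $S(f)$.

We start from $\tilde a=0$ and repeat the update on successive blocks of the last $\lceil T/2\rceil$ periods. Round $r=0,1,\dots$ uses

$$b_r=\eta\,2^{-r/m},\qquad N_r=\big\lceil C_*\,b_r^{-(2m+d+2)}\log(nT)\big\rceil \tag{2.5}$$

We stop when the next block does not fit, and call the current estimate $\hat a$.

**Theorem 1.** *Consider the model in (1.1). Suppose Assumptions 2.1–2.3 hold and unit $j$ has at most $s$ followers. There are $\eta$, $C_*$ and $C$, depending only on the model constants, such that for all $n$ and $T$,*

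$$\Pr\big(\|\hat a-a\|_L\le C\delta_{n,T}\big)\ge1-(nT)^{-2}$$

Appendix A.1 proves the theorem by showing that each round halves the error bound. Note that $a$ depends on a bounded number of coordinates, so the full vector $y_t$ is never required to fall in $[-L,L]^n$.

## 3. The Spatial Weights Matrix

To estimate the whole matrix, we need the bound on followers for every column.

**Assumption 3.1.** *Every unit has at most $s$ followers.*

Let $\hat a^{(j)}$ be the estimate of column $j$. Let $\hat\beta_i$ be the point of $[-H,H]$ nearest to $1/\hat a^{(i)}_i(0)$, with $\hat\beta_i=H$ if the denominator is zero. For $i\ne j$, put $\check w_{ij}=-\hat\beta_i\hat a^{(j)}_i$. As in [1], we finish by thresholding:

$$\hat w_{ij}=\check w_{ij}\,\mathbf 1\{\|\check w_{ij}\|_L>C_1\delta_{n,T}\},\qquad \hat w_{ii}=0$$

**Corollary 1.** *Consider the model in (1.1). Suppose Assumptions 2.1–2.3 and 3.1 hold. There is a $C_1$, depending only on the model constants, such that with probability at least $1-(nT)^{-1}$,*

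$$\max_i|\hat\beta_i-\beta_i|\le C_1\delta_{n,T},\qquad \max_i\sum_j\|\hat w_{ij}-w_{ij}\|_L\le2sC_1\delta_{n,T}$$

*On the same event, no false link is selected, and every link with $\|w_{ij}\|_L>2C_1\delta_{n,T}$ is selected.*

The estimator is thus consistent whenever $T/\log n\to\infty$. If every link has strength $\|w_{ij}\|_L\ge\tau$, the directed network is recovered exactly once

$$T\ge C\,\tau^{-(2m+d+2)/m}\log(nT)$$

For additive spill-overs, $F_i(y)=\sum_jf_{ij}(y_j)$, the exponent in (1.2) is $m/(2m+3)$ for every $m\ge2$. This is the exponent for differentiating a univariate regression function, although each equation is endogenous and may depend indirectly on all the others.

## 4. Lower Bounds

### 4.1. Optimality of the Rate

The rate cannot be improved even when there is no endogeneity. The models used here have standard normal regressors and errors. They satisfy Assumption 2.2, and Assumption 2.3 (a) with a suitable $\kappa$.

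**Theorem 2.** *Let $n\ge d+1$ and $T\ge\log(nT)$. There is a $c>0$, depending only on the model constants, and a finite family of models satisfying Assumptions 2.1 and 3.1, with the following properties. In each model, $\beta_i=1$, all $x_{it}$ and $e_{it}$ are independent standard normal, the network has no cycles, and every link has $\|w_{ij}\|_L\ge2c\delta_{n,T}$. Moreover:*

*(a) Every estimator has $\max_{i,j}\|\hat w_{ij}-w_{ij}\|_L\ge c\delta_{n,T}$ with probability at least $1/3$ in some model of the family.*

*(b) Every estimator of the set of links is wrong with probability at least $1/3$ in some model of the family.*

Together with Corollary 1, this shows that $\delta_{n,T}$ is the minimax rate. It is also the order of the weakest link strength at which the network can be recovered.

### 4.2. Two-Step Estimators

Assumption 2.2 asks for independence, whereas [1] asks only for a zero conditional mean. The next result shows that the weaker condition is not enough. It also covers an idealized two-step estimator, which is given the exact conditional expectation of every function of the neighbour's outcome.

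**Proposition 1.** *Let $n=2$, let the regressors be independent standard normal, and let the periods be independent and identically distributed. In each case below, every estimator of $w_{12}(0)$ has error at least $c(\log T)^{-m/2}$ with probability at least $1/3$ in some model satisfying Assumption 2.1.*

*(a) The independence of $x_t$ and $e_t$ in Assumption 2.2 is replaced by $\mathrm E[e_t\mid x_t]=0$.*

*(b) Assumption 2.2 holds, but the estimator uses only the sample $(y_{1t},x_t)_{t\le T}$ and the true joint law of $(y_{2t},x_t)$.*

Part (a) is the familiar severely ill-posed case of nonparametric instrumental variables [14], specialized to (1.1). In both cases, accuracy $\tau$ requires $\exp(c\tau^{-2/m})$ periods, against a polynomial number in Corollary 1.

## 5. Conclusions

Under bounded degrees, a row-sum condition and the smoothness and exogeneity conditions of Section 2, a spatial network and its nonlinear spill-overs can be learned together. The rate is that of ordinary regression, and the number of units enters only through its logarithm. The unit-specific regressors that serve as instruments in [1] remain the source of identification. They are used here to reweight the data around one unit at a time.

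The result concerns rates. The constants grow very quickly with $s$, and the estimator searches over large families of sets and functions. We do not claim that it is practical in its present form, and we report no simulations. Unlike [1], we require exact sparsity and exclude heteroskedasticity that depends on the current regressors.

Three questions remain open. The first is the rate for the outgoing links of a dominant unit, whose followers are too many to reweight. The second is whether Assumption 2.1 (c) can be weakened to $\sup_y\|W(y)\|_\infty<1$ at the same rate. The third is how much unknown dependence among the regressors can be tolerated.

## A. Appendix

Below, $c$ and $C$ denote positive constants that depend only on $(s,d,m,\rho,H,L)$. Constants $c_\eta$ and $C_\eta$ may also depend on $\eta$ and $\kappa$. We first choose $\eta$ small and then $C_*$ large.

### A.1. Proof of Theorem 1

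**Setting.** We use Freedman's inequality [22] in the following form. If $Z_t$ is adapted, $|Z_t|\le A$ and $\mathrm E_{t-1}Z_t^2\le A'$, then for every $\ell>0$, with probability at least $1-2e^{-\ell}$,

$$\Big|\sum_{t=1}^N(Z_t-\mathrm E_{t-1}Z_t)\Big|\le\sqrt{2NA'\ell}+2A\ell \tag{A.1}$$

There are at most $T$ rounds, and $b^{-d}\le T$ in each. Hence at most $Cn^{\bar s}T^2$ statistics (2.4) are computed in total. We always take $\ell=C\log(nT)$, with $C$ so large that all the exceptional events below have total probability at most $(nT)^{-2}$.

Put $\Delta_r=H2^{-r}$. The initial pilot satisfies $\|a-\tilde a\|_L\le\Delta_0$. Consider a round $r$ that is carried out, drop its index, and condition on the periods before its block. Suppose that $h=a-\tilde a$ satisfies $\|h\|_L\le\Delta$. We show that $\|a^+-a\|_L\le\Delta/2$. By (2.5),

$$b\le\eta,\qquad b^m\le\eta\Delta,\qquad N\nu\ge c_\eta C_*\,b^{-2m-2}\log(nT) \tag{A.2}$$

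**Error in the weights.** Let $\Lambda=\log(nT)/T$. Since $N\le T$, we have $\Lambda\le b^{2m+3}/C_*$. Under Assumption 2.3 (b), the bias of $\hat p_l$ is at most $C\Lambda^{(m+1)/(2m+3)}$ by Taylor's theorem. Inequality (A.1) gives a stochastic error of the same order for all $l$ on a grid of mesh $T^{-2}$ in $[-M,M]$, where we may take $\ell=C_\eta\log(nT)$. The Lipschitz property of the kernel extends the bound to the whole interval. Thus, in (2.2),

$$|\epsilon|\le C_\eta\Lambda^{(m+1)/(2m+3)}\le\eta\,b^{m+1} \tag{A.3}$$

once $C_*$ is large. This event is determined before the first block, and we work on it.

**Decomposition.** Fix $(S,g,i)$ with $S\supseteq S(a)\cup S(\tilde a)$. Then $h$ depends only on $y_S$, so $\|h(y)\|_\infty\le\Delta$ on the support of $g$. Put $\theta=\langle h_i\rangle_g$ and $\psi_t=\chi(u_t)(u_{it}-c_t)$, so that $|\psi_t|\le4/\eta$. With $\sigma^\dagger$ from Lemma 2, define

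$$Y_t=-q_S(x_t)\big\{(\partial_jg+g\sigma^\dagger)(y_t)\,\psi_t+\theta\,g(y_t)\chi(u_t)\big\}$$

Whenever $\sum_t\omega_t>0$,

$$(\hat\theta-\theta)\sum_t\omega_t=\sum_tY_t+\sum_tz_t\,\sigma^\dagger(y_{-j,t}) \tag{A.4}$$

**Conditional means.** Fix $t$, condition on the past, and drop the time index. On the support of $g$ we have $\|u-x_S\|_\infty\le H^2b\le1$. Hence $Y$ and $\omega$ vanish unless $\|x_S\|_\infty\le M$, and (2.2) turns their conditional means into integrals against $(1+\epsilon)\,dQ$. Lemma 1 (b) gives

$$Q(\operatorname{supp}g)\le C\nu,\qquad \int g\,dQ\ge c\nu,\qquad \int g\,\mathbf 1\{\|u\|_\infty\ge1/\eta\}\,dQ\le C\nu e^{-c/\eta}\le C\nu\eta \tag{A.5}$$

In particular, $c\nu\le\mathrm E_{t-1}\omega\le C\nu$ for small $\eta$.

In $\mathrm E_{t-1}Y$, dropping $\epsilon$ costs at most $C\nu b^m$, by (A.3) and $|\partial_jg|\le C/b$. Replacing $\sigma^\dagger$ by $\bar\sigma$ costs at most $C\nu b^{m+1}/\eta\le C\nu b^m$, by Lemma 2.

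Now hold $(y_{-j},e)$ fixed and vary $y_j$. The control $c_t$ does not move, and $\partial_ju=h_S$ by (2.1). Therefore

$$\partial_j\psi=\chi h_i+(u_i-c_t)\,\nabla\chi'h_S$$

The gradient $\nabla\chi$ has size at most $C\eta$ and vanishes unless $1/\eta\le\|u\|_\infty\le2/\eta$. Thus both terms are at most $C\Delta$ in absolute value when $y_S\in[-L,L]^S$. By Lemma 1 (a), integration by parts in $y_j$ gives

$$-\int\partial_jg\,\psi\,dQ=\int g\,(\partial_j\psi+\sigma\psi)\,dQ$$

It follows that, up to an error of $C\nu b^m$, $\mathrm E_{t-1}Y$ equals

$$\int g\chi\,(h_i-\theta)\,dQ+\int g\,(u_i-c_t)\nabla\chi'h_S\,dQ+\int g\,(\sigma-\bar\sigma)\,\psi\,dQ$$

We bound the three integrals in turn.

In the first, (A.5) lets us replace $\chi$ by one at a cost of $C\nu\eta\Delta$. We have $\int g(h_i-\theta)\,dy_S=0$, and for fixed $(x_{S^c},e)$ the density $J$ varies by at most $C\eta$ over the window. So the first integral is at most $C\nu\eta\Delta$ in absolute value.

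The second integrand is bounded by $C\Delta g\,\mathbf 1\{\|u\|_\infty\ge1/\eta\}$. By (A.5), it contributes at most $C\nu\eta\Delta$.

For the third, (2.3) gives $\int g(\sigma-\bar\sigma)D\,dy_j=0$ for each $y_{-j}$. We may therefore subtract from $\psi$ its value at $y_j=v_j$, which leaves at most $Cb\Delta$. Also $|\sigma|\le C$, because $\partial_jW$ has at most $s^2$ non-zero entries and $\|G\|_\infty\le(1-\rho)^{-1}$. The third integral thus contributes at most $C\nu b\Delta$.

Together with (A.2), these bounds give

$$|\mathrm E_{t-1}Y_t|\le C\nu\eta\Delta \tag{A.6}$$

**Stochastic error.** We have $|Y_t|\le C_\eta/b$ and $\mathrm E_{t-1}Y_t^2\le C_\eta\nu/b^2$. Likewise, $\omega_t\le C_\eta$ and $\mathrm E_{t-1}\omega_t^2\le C_\eta\nu$. For large $C_*$, (A.1), (A.2) and (A.6) yield

$$cN\nu\le\sum_t\omega_t\le CN\nu,\qquad \Big|\sum_tY_t\Big|\le CN\nu\eta\Delta+\frac{C_\eta}{b}\sqrt{N\nu\log(nT)} \tag{A.7}$$

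**Balance.** If $\omega_t>0$, then $|u_{it}|\le2/\eta$. The choice of $c_t$ therefore ensures that $z_t\phi_t(y_{-j,t})\le0$. Let

$$\Phi_t=\sum_{\phi\in\mathcal D}\exp\Big(\lambda\sum_{t'\le t}z_{t'}\phi(y_{-j,t'})\Big)$$

which equals $|\mathcal D|$ at the start of the block. Hoeffding's lemma, applied to the weights that define $\phi_t$, gives

$$\log(\Phi_t/\Phi_{t-1})\le\lambda z_t\phi_t(y_{-j,t})+\lambda^2z_t^2/2\le\lambda^2z_t^2/2$$

We sum over the block and use $z_t^2\le C_\eta\omega_t$ and $\mathcal D=-\mathcal D$. This gives

$$\max_{\phi\in\mathcal D}\Big|\sum_tz_t\phi(y_{-j,t})\Big|\le\frac{\log|\mathcal D|}{\lambda}+C_\eta\lambda N\nu\le\frac{C_\eta}{b}\sqrt{N\nu\log n}$$

By Lemma 2, the last sum in (A.4) obeys a bound of the same form. Combining this with (A.2) and (A.7), for large $C_*$,

$$|\hat\theta(S,g,i)-\langle h_i\rangle_g|\le C\eta\Delta+C_\eta C_*^{-1/2}b^m\le C\eta\Delta \tag{A.8}$$

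**From windows to the uniform norm.** By (A.8), $\operatorname{dis}(a)\le C\eta\Delta$, and hence $\operatorname{dis}(a^+)\le C\eta\Delta$. The set $S=S(a)\cup S(a^+)\cup S(\tilde a)$ has at most $\bar s$ elements and enters both maxima. Fix $i\in S$ and put $f=a_i^+-a_i$. Then

$$|\langle f\rangle_g|\le C\eta\Delta\quad\text{for every window } g \text{ on } S \tag{A.9}$$

Let $A_k$ average a function over $y_k$ with density $\eta^{-1}K(y_k/\eta)$. Expand

$$f=\prod_{k\in S\setminus\{j\}}\big(A_k+(I-A_k)\big)f$$

Each summand of $f$ involves at most $d-1$ coordinates besides $y_j$, so terms with $d$ or more factors $I-A_k$ vanish. Hence $f$ is a linear combination, with total absolute coefficient at most $3^{\bar s}$, of the functions

$$f_V=\prod_{k\in S\setminus V}A_k\,f,\qquad j\in V,\quad |V|\le d$$

Their derivatives of order $m$ are bounded by $2H^2$.

Fix $y^0\in[-L,L]^V$. In each coordinate, choose $m$ consecutive window centres within $(m+1)b$ of $y^0$, which is possible for small $\eta$. Let $f^*$ be the Taylor polynomial of $f_V$ at $y^0$ of degree $m-1$. By (A.9), its kernel averages at these $m^{|V|}$ centres are at most $C(\eta\Delta+b^m)$ in absolute value.

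These averages determine $f^*$. Indeed, convolution with the kernel preserves the top-degree part of a polynomial, and a polynomial of degree below $m$ that vanishes on such a grid is zero. After translating and rescaling by $b$, this injective linear map does not depend on $b$ or $\eta$. Therefore

$$|f_V(y^0)|=|f^*(y^0)|\le C(\eta\Delta+b^m)$$

The entries of $a^+-a$ outside $S$ vanish, so $\|a^+-a\|_L\le C\eta\Delta$. Since $C$ does not depend on $\eta$, we can choose $\eta$ to make this at most $\Delta/2$.

**Convergence rate.** Suppose that exactly $r\ge0$ rounds are completed. By induction, $\|\hat a-a\|_L\le H2^{-r}$. The next block does not fit, so

$$T/2\le\sum_{r'\le r}N_{r'}\le C_\eta C_*\,2^{r(2m+d+2)/m}\log(nT)$$

Hence $2^{-r}$ is at most a constant times $\delta_{n,T}$. ∎

### A.2. Proof of Lemma 1

**Part (a).** Fix $e$. Since $F$ is a contraction, (2.1) is a $C^1$ bijection from $y$ to $x$. Its Jacobian determinant has absolute value $D(y)/|\det B|$, and $D>0$ because $\|W\|_\infty<1$. Given $e$, the density of $Q$ with respect to $dx$ depends only on $x_{S^c}$. By (2.1), $x_{S^c}$ does not depend on $y_j$, since $S^c$ contains neither $j$ nor any of its followers. The change of variables proves the claim.

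**Part (b).** Given $(y_S,x_{S^c},e)$, the equations of the units in $S^c$ determine $y_{S^c}$ by contraction. Then (2.1) determines $x_S$. So $x_S\mapsto y_S$ is a bijection, with Jacobian matrix $G_{SS}B_{SS}$, and $J=|\det(G_{SS}B_{SS})|^{-1}$.

We have $\|G_{SS}\|_\infty\le(1-\rho)^{-1}$. To bound the inverse, extend any vector $\xi_S$ to a vector $\xi$ with $((I-W)\xi)_{S^c}=0$. Then $\|\xi_{S^c}\|_\infty\le\rho\|\xi\|_\infty$, so $\|\xi\|_\infty=\|\xi_S\|_\infty$. Also $G_{SS}((I-W)\xi)_S=\xi_S$. Hence $G_{SS}$ is invertible with $\|G_{SS}^{-1}\|_\infty\le2$, and $c\le J\le C$.

Two solutions $y$ and $\tilde y$ with the same $(x_{S^c},e)$ similarly satisfy $\|y-\tilde y\|_\infty=\|y_S-\tilde y_S\|_\infty$. Moreover, $\|W(y)-W(\tilde y)\|_\infty\le s^2H\|y-\tilde y\|_\infty$ and

$$G(y)-G(\tilde y)=G(y)\big(W(y)-W(\tilde y)\big)G(\tilde y) \tag{A.10}$$

So $G_{SS}$, and therefore $J$, is $C$-Lipschitz in $y_S$.

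Finally, fix $y_S\in[-L,L]^S$. Let $\|Z\|_{\psi_1}=\inf\{A>0:\mathrm E\exp(|Z|/A)\le2\}$ under the law of $(x_{S^c},e)$, which dominates $P_S$. For $l\notin S$,

$$|y_l|\le\sum_k\sup|w_{lk}|\,|y_k|+H|x_l|+|e_l|$$

This shows first that $\max_k\|y_k\|_{\psi_1}$ is finite, and then that $\|y_l\|_{\psi_1}\le\rho\max_k\|y_k\|_{\psi_1}+H^2+H$. The coordinates in $S$ are bounded by $L$, so $\max_k\|y_k\|_{\psi_1}\le C$. By (2.1), also $\max_k\|x_k\|_{\psi_1}\le C$. Markov's inequality gives the tail bound. ∎

### A.3. Proof of Lemma 2

**Periodization.** Put $R=\log^2(1/b)$. Fix a smooth $2\pi$-periodic function $\iota$ with $\iota(u)=u$ on $[-1,1]$. For $\zeta\in[-L,L]$ and $\vartheta\in\mathbb R^{n-1}$, let $f^\circ(\zeta,\vartheta)$ be the value of a function $f$ at $y_j=\zeta$ and $y_l=R\,\iota(\vartheta_l)$ for $l\ne j$. We will evaluate at $\vartheta=y_{-j}/R$.

Let $f$ be an entry of $W$ or $\partial_jW$, and fix $\zeta$. Then $f^\circ$ is periodic and depends on at most $s$ coordinates. Its derivatives of order $m-1$ are bounded by $CR^{m-1}$. Its Fourier coefficients $f_\xi$ vanish unless $\xi$ has at most $d$ non-zero entries. In these $s$ coordinates, at most $Ck^{d-1}$ such frequencies have $\|\xi\|_\infty=k$. Since $2(m-1)\ge d+1$, the Parseval identity and the Cauchy–Schwarz inequality give, for every integer $\Xi\ge1$,

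$$\sum_{\|\xi\|_\infty>\Xi}|f_\xi|\,\|\xi\|_\infty^{1/4}\le CR^{m-1}\Big(\sum_{k>\Xi}k^{-3/2}\Big)^{1/2}\le CR^{m-1}\Xi^{-1/4} \tag{A.11}$$

Let $\varepsilon\le1/10$ be a constant chosen below. Take $\Xi=\lceil CR^{4(m-1)}\rceil$ so that (A.11) is at most $\varepsilon$.

**Atoms.** For each set of at most $s$ coordinates, consider the real trigonometric polynomials in those coordinates with frequencies $\|\xi\|_\infty\le\Xi$. Choose an $\varepsilon$-net of their unit ball in the supremum norm, with at most $(3/\varepsilon)^{(2\Xi+1)^s}$ points. These points are the *coarse atoms*, and each has degree one. Approximating the remainder repeatedly expresses any such polynomial $f'$ as a combination of coarse atoms with total absolute coefficient at most $\sup|f'|/(1-\varepsilon)$.

The *fine atoms* are $\cos(\xi'\vartheta)$ and $\sin(\xi'\vartheta)$, where the integer vector $\xi$ has at most $d$ non-zero entries and $\|\xi\|_\infty>\Xi$. Their degree is $\lceil\log_2\|\xi\|_\infty\rceil$. A *monomial* is a finite, possibly empty, product of atoms, and its degree is the sum of their degrees. Define

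$$\|f\|_*=\inf\Big\{\sum_\phi|\alpha_\phi|(1+\varepsilon)^{\deg\phi}:\ f=\sum_\phi\alpha_\phi\phi\Big\}$$

where the sums run over monomials.

This norm is submultiplicative and countably subadditive, and it dominates the supremum norm. There are finitely many monomials of each degree, so a bound on the weighted sum defines a compact set of coefficients in $\ell_1$. Consequently, a bound on $\|\cdot\|_*$ passes to pointwise limits. In particular, it passes to averages over $\zeta$ of continuous families.

**Summing over paths.** Split $f^\circ$ at frequency $\Xi$. The low-frequency part has supremum norm at most $\sup|f|+\varepsilon$. A fine atom has $(1+\varepsilon)^{\deg}\le2\|\xi\|_\infty^{1/4}$. Hence (A.11) gives

$$\|f^\circ\|_*\le\frac{1+\varepsilon}{1-\varepsilon}\big(\sup|f|+\varepsilon\big)+4\varepsilon$$

Each row of $W$ has at most $s$ non-zero entries. By Assumption 2.1 (c), we can choose $\varepsilon$, depending only on $s$ and $\rho$, such that

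$$\max_l\sum_k\|w_{lk}^\circ\|_*\le(1+\rho)/2$$

The series $G^\circ=\sum_{k\ge0}(W^\circ)^k$ then shows that every entry of $G^\circ$ has norm at most $2/(1-\rho)$. Since $\partial_jw_{lk}=\partial_kw_{lj}$, only the rows of $\partial_jW$ that belong to followers of $j$ can be non-zero. Thus $\partial_jW$ has at most $s^2$ non-zero entries, and

$$\sup_\zeta\|\sigma^\circ(\zeta,\cdot)\|_*\le C \tag{A.12}$$

**Local averaging.** Let $K_b(\zeta)=b^{-1}K((\zeta-v_j)/b)$. For a continuous function $\varsigma$ on $[v_j-b,v_j+b]$, put

$$\mathcal M(\varsigma)=\frac{\int K_b\,\varsigma\,e^{\Sigma}\,d\zeta}{\int K_b\,e^{\Sigma}\,d\zeta},\qquad \Sigma(\zeta)=\int_{v_j}^{\zeta}\varsigma$$

Then $\bar\sigma=\mathcal M(\sigma(\cdot,y_{-j}))$. For $\varsigma=\sigma^\circ$, (A.12) gives $\|e^{\Sigma(\zeta)}-1\|_*\le e^{Cb}-1\le1/2$. By the geometric series, the reciprocal of the denominator has norm at most two. So $\|\mathcal M(\sigma^\circ)\|_*\le C$.

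Take an expansion of $\mathcal M(\sigma^\circ)$ with weighted coefficient sum at most $C$. Let $\sigma^\dagger$ keep the monomials of degree at most $k_0=\lceil C\log(1/b)\rceil$. With the constant in $k_0$ large enough,

$$|\mathcal M(\sigma^\circ)-\sigma^\dagger|\le C(1+\varepsilon)^{-k_0}\le b^{m+1}$$

Let $\mathcal D$ consist of all monomials of degree at most $k_0$ and their negatives, evaluated at $\vartheta=y_{-j}/R$. Each is a product of at most $k_0$ atoms. Both $k_0$ and $\Xi$ are bounded by powers of $\log(1/b)$, so

$$\log|\mathcal D|\le Ck_0(\log n+\Xi^s+k_0)\le Cb^{-2}\log n$$

**Removing the periodization.** Let $\bar W=((\sup|w_{lk}|))$ and $\bar G=(I-\bar W)^{-1}$. Then $|G|\le\bar G$ entry by entry, and the rows of $\bar G$ sum to at most $(1-\rho)^{-1}$. Let $I_l$ count the neighbours $k\ne j$ of $l$ with $|y_k|>R$. If $I_l=0$, periodization leaves row $l$ of $W$ and of $\partial_jW$ unchanged. By (A.10), it changes each entry in row $k$ of $G$ by at most $C\sum_l\bar G_{kl}I_l$.

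The score involves at most $s^2$ entries of $G$, and $\mathcal M$ is Lipschitz in the supremum norm on bounded sets. Hence

$$|\bar\sigma-\mathcal M(\sigma^\circ)|\le\sum_{l\ne j}\gamma_l\,\mathbf 1\{|y_l|>R\}$$

for non-random $\gamma_l\ge0$ with $\sum_l\gamma_l\le C$. By Lemma 1 (b), the integral of the right-hand side against $g\,dQ$ is at most $C\nu e^{-cR}\le C\nu b^{m+1}$. ∎

### A.4. Proof of Corollary 1

With probability at least $1-(nT)^{-1}$, the bound of Theorem 1 holds for all $n$ columns. Denote it by $\bar\delta$. If $\bar\delta\le1/(2H)$, then $|\hat\beta_i-\beta_i|\le2H^2\bar\delta$. Otherwise $|\hat\beta_i-\beta_i|\le2H\le4H^2\bar\delta$. In either case $\|\check w_{ij}-w_{ij}\|_L\le5H^3\bar\delta$, and we choose $C_1$ so that this equals $C_1\delta_{n,T}$.

Thresholding then removes every absent link and keeps every link stronger than $2C_1\delta_{n,T}$. Each of the at most $s$ links in a row is estimated with error at most $2C_1\delta_{n,T}$. ∎

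### A.5. Proofs of the Lower Bounds

**Proof of Theorem 2.** Put $b=c_1(\log(nT)/T)^{1/(2m+d+2)}$, with $c_1$ small. Form $\lfloor n/(d+1)\rfloor$ disjoint groups, each with one receiver and $d$ sources. Place $\lfloor1/(2b)\rfloor^d$ cubes of side $2b$ with disjoint interiors in $[0,1]^d$.

The null model has $F=0$. Each alternative chooses one group and one cube, with centre $v$, and gives the receiver the function

$$f(y)=c_2\,b^{m+1}\prod_{k\text{ a source}}K\big((y_k-v_k)/b\big)$$

All other functions are zero. For small $c_2\le1$, Assumptions 2.1 and 3.1 hold. Each of the $d$ links has strength $c_3b^m$ for a constant $c_3>0$, and we define $c$ by $c_3b^m=2c\delta_{n,T}$.

Let $A$ be the number of alternatives. For small $c_1$, we have $A\ge16$ and

$$A\ge\big(nT/\log(nT)\big)^{1/(2m+d+2)}\ge(nT)^{1/(4m+2d+4)}$$

Consider two likelihood ratios with respect to the null. If they belong to different groups, they are independent under the null and their product has mean one. If they belong to the same group, with functions $f$ and $\tilde f$, their product has mean $(\mathrm E\,e^{f\tilde f})^T$. This equals one for different cubes. For the same cube it is at most $\exp(2Tb^{2m+d+2})$, because $|f|\le b^{m+1}\le1$ and the sources fall in the cube with probability at most $b^d$.

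For small $c_1$, the last bound is at most $A^{1/2}$. The $\chi^2$-divergence of the uniform mixture of the alternatives from the null is therefore at most $A^{-1/2}\le1/4$, and their total variation distance is at most $1/4$. Every test of the null thus errs with probability at least $3/8$ in some model of the family.

Part (a) follows from the test that rejects when $\max_{i,j}\|\hat w_{ij}\|_L\ge c\delta_{n,T}$. Part (b) follows from the test that rejects when some link is selected. ∎

**Proof of Proposition 1.** Let $x_1$, $x_2$, $e_2$ and $Z$ be independent standard normal. Take $\beta_1=\beta_2=1$ and $y_2=x_2+e_2$. Put

$$\gamma=2\sqrt{\log(4T)},\qquad f(y)=\rho\,\gamma^{-m-1}\sin(\gamma y)$$

Both $F_1=0$ and $F_1=f(y_2)$ satisfy Assumption 2.1, and their values of $w_{12}(0)$ differ by $\rho\gamma^{-m}$. It suffices to choose $e_1$ in the two models so that the available data are within total variation distance $1/4$. In all four choices below, $|e_1|\le|Z|+1/10$, so the tail condition in Assumption 2.2 holds.

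For (a), take $e_1=Z$ when $F_1=0$. When $F_1=f(y_2)$, take

$$e_1=Z-f(y_2)+e^{-\gamma^2/2}f(x_2)$$

This error has conditional mean zero, because $\mathrm E[f(y_2)\mid x]=e^{-\gamma^2/2}f(x_2)$. The two models differ only by the shift $e^{-\gamma^2/2}f(x_2)$ in $y_1$. Their Kullback–Leibler divergence over $T$ periods is at most $Te^{-\gamma^2}/2$, and Pinsker's inequality gives the claim.

For (b), take $e_1=Z$ when $F_1=f(y_2)$. When $F_1=0$, take $e_1=Z+f(U/\gamma)$, where $U$ is independent and uniform on $[0,2\pi]$. The law of $(y_2,x)$ is the same in the two models. Given $x$, the variable $\gamma y_2$ modulo $2\pi$ has density

$$u\mapsto\frac1{2\pi}\Big(1+2\sum_{k\ge1}e^{-k^2\gamma^2/2}\cos\big(k(u-\gamma x_2)\big)\Big)$$

This is within $2e^{-\gamma^2/2}$ of the uniform law in total variation. The two laws of $(y_{1t},x_t)_{t\le T}$ are therefore within $2Te^{-\gamma^2/2}\le1/4$. ∎
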